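# Learning *k*-acceptable Languages in Polynomial Time from Characteristic Sets with Wrong and Missing Examples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Jitpattanakul and Surarerks showed that the $k$-acceptable languages are learnable from polynomial time and data, with characteristic sets of total size $O(kn^3)$ for targets with $n$ states. Their theorem assumes that every label is correct and that no characteristic example is missing. We remove both assumptions. We give a learner that tolerates any $t$ wrong or missing examples and runs in time polynomial in $t$ and the size of the sample. Its output agrees with the target on every string except the faulty examples themselves. The characteristic sets have size polynomial in $t$, $k$ and $n$, independently of the alphabet. For fixed $t$ and $k$ they consist of $n^{1+o(1)}$ strings of total size $n^{2+o(1)}$, and we prove that both exponents are optimal when $k\ge2$.

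**Keywords:** $k$-acceptable languages, identification in the limit, characteristic sets, label errors, grammatical inference

## 1. INTRODUCTION

Grammatical inference asks how a language can be recovered from labelled strings. Gold's identification in the limit [1] requires only eventual success. Identification from polynomial time and data [2, 3] also bounds the resources. The learner must be efficient, and each target must have a small *characteristic set* whose presence in a correctly labelled sample forces a correct answer. Deterministic finite automata (DFAs) are learnable in this sense [2, 4].

For large ordered alphabets, de la Higuera [5] proposed $k$-edge automata, in which each state has at most $k$ edges, labelled by intervals of letters. Jitpattanakul and Surarerks [6] gave a polynomial-time learner for the corresponding *$k$-acceptable languages*. For a target with $n$ states, their characteristic set has $O(kn^2)$ strings and total size $O(kn^3)$. Fisman, Frenkel and Zilles [7] later treated symbolic automata over monotonic algebras. Habermehl and Loulergue [8] reduced the characteristic sets in that setting to $O(kn^2)$ strings of linear length. These are the best published general bounds that we know of. For DFAs whose inputs have one fixed length, the algorithm of Birkendorf, Böker and Simon [9] yields $O(|\Sigma|n\log n)$ examples.

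None of these guarantees applies once a single label is wrong or a single characteristic example is lost. Angluin, Kriķis, Sloan and Turán [10] learn DFAs despite malicious errors in membership queries, but their learner asks questions adaptively and has a truthful equivalence oracle. A characteristic set must be chosen before the faults are known, and it cannot repeat a string.

In this paper we show that the main theorem of [6] survives adversarial faults in a strong form: **a faulty example affects the output only on its own string**. To tolerate $t$ faults, our polynomial-time learner needs

$$O\big((t+1)^3\,kn\,\rho\big)\ \text{ strings of length } O((t+1)n),\qquad \rho=\min\Big\{n,\ 2^{O(\sqrt{\log((t+1)kn)})}\Big\}.$$

For fixed $t$ this never exceeds the order of the bound in [6]. For fixed $t$ and $k$ it is smaller by a factor $n^{1-o(1)}$. We also prove that, for $2\le k\le|\Sigma|$, every learner needs $\Omega((t+1)kn\log n)$ strings. Ordinary DFAs are the case $k=|\Sigma|$.

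Several tools come from earlier work. Building a teaching set from the corrections that a learner needs goes back at least to Goldman and Mathias [11]. Our potential arguments follow the analysis of weighted majority [12]. We use learning from smallest counterexamples [9, 13] as a subroutine. The lower bound combines a family of the kind used for the VC-dimension of automata [14] with the averaging argument of non-clashing teaching [15]. The new ingredients are a guessing rule that is insensitive to faults and the count of the strings on which it can fail.

Section 2 fixes the learning model. Section 3 proves the properties of $k$-acceptable languages that we need. Section 4 contains the lower bound, the algorithm and the main result, Theorem 4.4. Section 5 concludes.

## 2. PRELIMINARIES

### 2.1 Formal Languages and Automata

The alphabet $\Sigma$ is finite and totally ordered. We write $c^-$ for the letter preceding $c$, and $\lambda$ for the null string. Letters are stored as integers, and "polynomial time" permits factors polynomial in $\log|\Sigma|$. The symbol $\log$ denotes the logarithm to base 2.

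Strings are ordered by length and then lexicographically. This order $<$ is preserved by concatenating a fixed string on either side. The *$j$ immediate predecessors* of $u$ are the $j$ largest strings below $u$.

We identify a language, or an automaton recognizing it, with its characteristic function $\Sigma^*\to\{0,1\}$. The *residual* of $L$ at $u$ is $\{v: uv\in L\}$. Two strings are *equivalent* if their residuals coincide, and the equivalence classes are the *classes* of $L$. If $L$ has $\nu$ classes, then any two distinct residuals differ on a string of length less than $\nu$ [16].

### 2.2 Language Learning and Convergence Criteria

A *sample* $S$ is a finite set of strings, each with one label $S(x)\in\{0,1\}$. It has $|S|$ strings and size $\|S\|=\sum_{x\in S}(|x|+1)$. A *learner* maps samples to automata. Throughout, $t\ge0$ is an integer and

$$s=t+1 .$$

**Definition 2.1** Let $L$ be a language and $C$ a finite set of strings. The *faults* of a sample $S$ are the members of

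$$E=\{x\in S: S(x)\ne L(x)\}\ \cup\ (C\setminus S).$$

The set $C$ is a *$t$-tolerant characteristic set* of $L$ for a learner if, on every sample with $|E|\le t$, the output differs from $L$ only on members of $E$.

The sample may contain any number of further correct examples, and wrong labels may occur inside or outside $C$. For $t=0$ this is the usual notion of a characteristic set [3, 6].

**Remark.** The faults themselves cannot always be repaired. Let $L$ and $L'$ differ on one string $w$, as $\varnothing$ and $\{w\}$ do. Label $w$ and both characteristic sets according to $L'$. The learner must answer $L'$, although this sample has only one fault for $L$.

**Definition 2.2** A *perturbation* of $L$ is a function $f:\Sigma^*\to\{0,1\}$ that differs from $L$ on at most $t$ strings. A *guessing rule* assigns to $f$ and $x$ a bit $g(f,x)$ that depends only on $x$ and the values of $f$ below $x$. The *completion* $H$ of a sample $S$ is defined recursively by

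$$H(x)=S(x)\ \text{ if } x\in S,\qquad H(x)=g(H,x)\ \text{ otherwise}.$$

**Lemma 2.1** *Suppose that $g(f,x)=L(x)$ for every perturbation $f$ of $L$ and every $x\notin C$. If $S$ has at most $t$ faults, then its completion differs from $L$ only on faults.*

**Proof:** We use induction on $x$. Let $f$ equal $H$ below $x$ and $L$ elsewhere. By the induction hypothesis, $f$ is a perturbation. If $x$ is not a fault, then either $x$ is correctly labelled in $S$, or $x\notin S\cup C$. In the second case $H(x)=g(f,x)=L(x)$. ■

We use the following result of Ibarra and Jiang [13], which was sharpened in [9].

**Theorem 2.1** *There is a deterministic algorithm $\mathcal B$ with the following property. Let $\Gamma$ be a finite ordered alphabet and $K\subseteq\Gamma^*$ a regular language. Suppose that each incorrect DFA proposed by $\mathcal B$ is answered with the least string on which it differs from $K$. Then $\mathcal B$ proposes a DFA for $K$ within time polynomial in $|\Gamma|$ and the number of classes of $K$.*

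**Proof:** See [9, 13]. ■

## 3. THE CLASS OF *k*-ACCEPTABLE LANGUAGES AND ITS PROPERTIES

**Definition 3.1** An *interval automaton* has finitely many states, an initial state, a set of accepting states, and edges labelled by nonempty intervals of $\Sigma$. Edges leaving the same state have disjoint labels. A string is accepted if its run exists and ends in an accepting state. For $k\ge1$, the automaton is a *$k$-DFA* if at most $k$ edges leave each state. Its language is then *$k$-acceptable*.

**Example 3.1** The running example of [6] is a 2-DFA over $\{1,\dots,5\}$. Its initial state $p$ is accepting, loops on $[1,3]$ and moves to $q$ on $[4,5]$. The rejecting state $q$ loops on $[1,1]$ and returns to $p$ on $[2,5]$.

Let $L$ be regular. The *intervals of a string $y$* are the maximal intervals of letters $c$ on which the class of $yc$ is constant. They depend only on the class of $y$. Let $\nu$ be the number of classes, and let $m$ be the number of intervals summed over all classes.

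The *canonical automaton* of $L$ has the nonempty residuals as states, with one edge for each interval that leads to a nonempty residual. For $L=\varnothing$ it has one state and no edges.

**Proposition 3.1** *If $L$ has a $k$-DFA with $n$ states, then $\nu\le n+1$ and $m\le(2k+1)n+1$. Its canonical automaton is a $k$-DFA with at most $n$ states.*

**Proof:** Every nonempty residual is the language accepted from some state. Each edge of that state lies within one interval, and each interval leading to a nonempty residual contains an edge. So there are at most $k$ such intervals. No two of the other intervals are adjacent, so there are at most $k+1$ of those. The empty residual, if present, has one interval. ■

On samples that do not contain a correct characteristic set, we allow the learner to output any consistent interval automaton. The algorithm of [6] does not enforce the bound $k$ either. The next proposition explains this convention.

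**Proposition 3.2** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time learner returns a consistent 2-DFA on every correct sample of a 2-acceptable language over $\{0,1,2\}$.*

**Proof:** Take a CNF formula in $x_1,\dots,x_p$ whose clauses are nonempty and contain no complementary literals. For each clause, form a negative example of length $p$. Its $i$-th letter is $0$ if the clause contains $x_i$, is $2$ if it contains $\neg x_i$, and is $1$ otherwise. The positive examples are $1^p$ and all $1^ic\,1^{p-i}$ with $0\le i<p$ and $c\in\{0,2\}$.

In a consistent 2-DFA, the state reached by $1^{i-1}$ can read all three letters, for $1\le i\le p$. So there the letter $1$ shares an edge with $0$ or with $2$. Set $x_i$ false if it shares an edge with $0$, and true otherwise. The string of a falsified clause would follow the run of $1^p$ and be accepted. Hence the formula is satisfied.

Conversely, take a satisfying assignment and states $q_0,\dots,q_{p+1},q'_1,\dots,q'_{p+1}$, with $q_0$ initial. For $1\le i\le p$, send one letter from $q_{i-1}$ to $q_i'$, namely $0$ if $x_i$ is true and $2$ otherwise. Send the other two letters to $q_i$. Send all letters from $q_p$ to $q_{p+1}$, and from $q_i'$ to $q'_{i+1}$. With accepting states $q_p,q_{p+1},q'_{p+1}$, this is a consistent 2-DFA.

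Running the supposed learner for its time bound and checking its output would therefore decide satisfiability. ■

We now define redundant versions of the short prefixes and the kernel used in [4, 6]. For $f:\Sigma^*\to\{0,1\}$ and a string $v$, put

$$d_f^v(u,u')=|\{w<v: f(uw)\ne f(u'w)\}| .$$

This is a pseudometric on strings, and it is nondecreasing in $v$. A given string equals $uw$ for at most one $w$, and likewise for $u'w$. Hence every perturbation $f$ of $L$ satisfies

$$|d_f^v(u,u')-d_L^v(u,u')|\le 2s. \tag{1}$$

We say that $u'$ *opposes* $u$ at $v$ if $L(u'v)\ne L(uv)$, and that it *agrees* with $u$ otherwise. These two words always refer to $L$, never to a perturbation.

**Definition 3.2** Let $L$ be regular.

- $U$ consists of the first $4s$ members of each class, or the whole class if it is smaller.
- The *kernel* $Z$ consists of $\lambda$ and all $yc$ such that $y\in U$ and $c$ is among the first $4s$ letters of an interval of $y$. We put $N=|Z|$.
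- A pair $(u,v)$ is *critical* if $u\in Z$ and some $u'$ with $d_L^v(u,u')\le12s$ opposes $u$ at $v$.
- $Y(L)=Z\cup\{uv:(u,v)\text{ is critical}\}$.

**Proposition 3.3** *We have $U\subseteq Z$ and $\max(\nu,m,2)\le N\le16s^2m+1$. There are at most $13s\nu N$ critical pairs, and every string of $Y(L)$ has length at most $17s\nu$.*

**Proof:** If $y$ has $4s$ smaller equivalent strings, then so does $yc$. Thus $U$ is prefix-closed, and its strings have length less than $|U|\le4s\nu$. We also have the following fact.

$(*)$ If $c$ is not among the first $4s$ letters of the interval of $y$ containing it, then the $4s$ immediate predecessors of $yc$ are equivalent to $yc$.

These two observations give $U\subseteq Z$. The bounds on $N$ now follow from the definition of $Z$.

If $(u,v)$ is critical, then $v$ is among the first $12s+1$ strings on which the residual at $u$ differs from some other residual. This gives the count.

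Suppose that the residuals at $u$ and $u'$ differ on a string of length at least $\ell$, and let $w$ be its prefix of length $\ell$. Then $uw$ and $u'w$ are inequivalent, so the two residuals also differ on a string with length in $[\ell,\ell+\nu)$. Taking $\ell=0,\nu,2\nu,\dots$ shows that their $i$-th difference, if it exists, has length less than $i\nu$. Hence $|v|<13s\nu$, while $|u|\le4s\nu$. ■

**Proposition 3.4** *Given an interval automaton for $L$, the following can be computed in time polynomial in the input size and $t$: the canonical automaton, the kernel, the critical pairs, any value $d_L^v(u,u')$, and the number of members of a given class below a given string.*

**Proof:** The endpoints of the edges cut $\Sigma$ into polynomially many cells. Minimization and the product construction can be carried out with cells as letters. Dynamic programming, with cell sizes as multiplicities, counts the strings of a given length that lead from a state to a set of states. From these counts one obtains, position by position, the number of accepted strings below a given string, and also the $i$-th accepted string. We apply this to the classes and to the symmetric differences of residuals. Proposition 3.3 bounds the number and the lengths of the strings to be listed. ■

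## 4. LEARNABILITY OF THE CLASS OF *k*-ACCEPTABLE LANGUAGES FROM FAULTY SAMPLES

We first determine how much data is needed when running time is ignored. We then give the polynomial-time learner.

### 4.1 Learning without a Time Bound

**Theorem 4.1** *Let $2\le k\le|\Sigma|$. Suppose that, for some learner, every language $L$ with an $n$-state $k$-DFA has a $t$-tolerant characteristic set $C(L)$. Then*

$$\max_L|C(L)|\ge(1-o(1))\,(t+\tfrac12)(k-1)\,n\log n,$$

$$\max_L\|C(L)\|\ge(\tfrac12-o(1))\,(t+\tfrac12)(k-1)\,n^2\log n,$$

*where the terms $o(1)$ depend only on $n$.*

**Proof:** Let $n$ be large, $\ell=\lfloor\log n-\log\log n\rfloor$ and $h=n-2^\ell-1$. Choose distinct letters $a,b_1,\dots,b_{k-1}$. Consider the pairwise disjoint infinite *blocks*

$$X_{i,b,j}=a^i\,b\,a^j\,b_1\,a^*\qquad(0\le i<h,\quad b\in\{b_1,\dots,b_{k-1}\},\quad 0\le j<\ell).$$

Every union $L$ of blocks has a $k$-DFA with $n$ states. The states are $p_0,\dots,p_{h-1}$ with $p_0$ initial, a state $q_D$ for each $D\subseteq\{0,\dots,\ell-1\}$, and one accepting state with a loop on $a$. The other edges are as follows.

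- The state $p_i$ moves on $a$ to $p_{i+1}$ if $i<h-1$. It moves on $b$ to $q_D$, where $D=\{j:X_{i,b,j}\subseteq L\}$.
- The state $q_D$ moves on $a$ to $q_{D'}$, where $D'=\{j-1:j\in D,\ j\ge1\}$. It moves on $b_1$ to the accepting state if $0\in D$.

Let two such unions $L,L'$ differ in exactly one block $X$, and put $W=C(L)\cup C(L')$. We claim that $|W\cap X|\ge2t+1$. Otherwise, label at most $t$ strings of $W\cap X$ by $L$, and the remaining at most $t$ by $L'$. Label $W\setminus X$ by the common values. The resulting sample has at most $t$ faults for each language, all within $W$. So the output must agree with both $L$ and $L'$ on the nonempty set $X\setminus W$, which is impossible.

For a fixed block $X$, the unions fall into such pairs. Hence the average of $|C(L)\cap X|$ over all unions $L$ is at least $t+\frac12$. Summing over the $(k-1)h\ell$ blocks gives the first bound. Strings of $X_{i,b,j}$ have length at least $i+1$, so the average of $\|C(L)\|$ is at least $(t+\frac12)(k-1)\ell h^2/2$. This gives the second. ■

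When $|\Sigma|$ is polynomial in $n$, the first bound has the right order.

**Theorem 4.2** *If a learner may be an arbitrary function of the sample, then there is one for which every language with an $n$-state $k$-DFA has a $t$-tolerant characteristic set of $O(s\,kn\log(2n|\Sigma|))$ strings.*

**Proof:** Choose a prefix-free code for interval automata in which an $n$-state $k$-DFA $M$ has length $\ell(M)=O(kn\log(2n|\Sigma|))$. Given $f$ and $x$, give $M$ the weight $2^{-\ell(M)-e/s}$, where $e$ is the number of strings below $x$ on which $M$ and $f$ differ. The total weight is at most 1. Let $g(f,x)$ be the weighted majority of the bits $M(x)$.

Replacing $L$ by a perturbation changes each weight by a factor between $1/2$ and $2$. Suppose that $g(f,x)\ne L(x)$ for some perturbation $f$. Then, under the weights for $L$, the automata that err at $x$ carry at least a fifth of the total. Passing from $x$ to its successor multiplies that total by at most

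$$1-(1-2^{-1/s})/5\le1-1/(10s).$$

If $M$ recognizes $L$, the total never falls below $2^{-\ell(M)}$. So there are at most $10s\,\ell(M)$ such strings $x$. By Lemma 2.1 they form the required set for a learner that returns the completion whenever it is regular. ■

### 4.2 Learning in Polynomial Time

#### 4.2.1 The learning algorithm *TOLERANT*

Our guessing rule infers the label of $uv$ from the labels of strings $u'v$, where $u'<u$ has so far behaved almost like $u$.

**Definition 4.1** Fix $f$, a string $v$ and a radius $r\ge0$.

- A string $u$ is *$r$-common at $v$* if at least $4s$ strings $u'<u$ satisfy $d_f^v(u,u')\le r$.
- It is *$r$-smooth at $v$* if it has $4s$ immediate predecessors and all of them satisfy this inequality.
- A nonempty string $u=yc$, with $c\in\Sigma$, is *$r$-active at $v$* if $y$ is not $r$-common at $cv$ and $u$ is not $r$-smooth at $v$.

Put $r_j=4^js$ for $j\ge0$. Define the nonincreasing weight function

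$$\varphi(d)=2^{-j^2},\qquad\text{where } j\ge0 \text{ is least with } d\le r_j .$$

**The rule $g(f,x)$.** If $x$ is among the first $4s$ strings of $\Sigma^*$, return 0. Otherwise, write $x=uv$ with $u$ as short as possible subject to being $6s$-common at $v$. The choice $u=x$ qualifies, and $u=\lambda$ does not. Apply the first applicable case below, breaking ties in favour of 0.

- **(R1)** If $u$ is $6s$-smooth at $v$, return the majority of $f(u'v)$ over the $4s$ immediate predecessors $u'$ of $u$.
- **(R2)** Consider all $u'<u$ with $d_f^v(u,u')\le10s$. If one bit occurs fewer than $2s$ times as $f(u'v)$, return the other bit.
- **(R3)** Let every $u'<u$ that is $2s$-active at $v$ vote for $f(u'v)$ with weight $\varphi(d_f^v(u,u'))$. Return the weighted majority.

Case (R2) is unambiguous because it considers at least $4s$ strings. Every value of $f$ that is consulted lies below $x$, so $g$ is a guessing rule.

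To locate its errors we use two conditions on a pair $(u,v)$. Both refer to $L$ alone.

- **(C1)** $u$ is $8s$-smooth at $v$, and at least $s$ of its $4s$ immediate predecessors oppose it at $v$.
- **(C2)** $u$ is $8s$-common at $v$, and fewer than $3s$ strings $u'<u$ with $d_L^v(u,u')\le8s$ agree with it at $v$.

**Lemma 4.1** *Let $f$ be a perturbation of a regular language $L$.*

*(a) At every $v$, and for every string,*

$$6s\text{-active for } f\ \Rightarrow\ 4s\text{-active for } L\ \Rightarrow\ 2s\text{-active for } f\ \Rightarrow\ \text{member of } Z .$$

*(b) Suppose that $x\notin Z$ and $g(f,x)\ne L(x)$. Then the pair $(u,v)$ chosen by the rule is critical. In case (R1) it satisfies (C1), and in case (R2) it satisfies (C2). In case (R3), $u$ is $4s$-active at $v$ for $L$, and at least $s$ strings $z\in Z$ with $d_L^v(u,z)\le12s$ oppose $u$ at $v$.*

**Proof:** (a) The first two implications follow from (1). By (1), equivalent strings are within $f$-distance $2s$. Hence every $y\notin U$ is $2s$-common for $f$ at every suffix, and every string $yc$ as in $(*)$ is $2s$-smooth for $f$. This proves the last implication.

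(b) The first $4s$ strings of $\Sigma^*$ lie in $U\subseteq Z$, so a pair $(u,v)$ is chosen. Write $u=yc$. By minimality $y$ is not $6s$-common at $cv$ for $f$, so $y\in U$.

*Case (R1).* At least $2s$ of the immediate predecessors have $f(u'v)\ne L(x)$. At most $t$ of these values differ from $L(u'v)$, so at least $s$ predecessors oppose $u$. By $(*)$, this forces $u\in Z$. By (1), all $4s$ predecessors are within $L$-distance $8s$. Thus the pair is critical and satisfies (C1).

In the other two cases $u$ is $6s$-active for $f$. By (a), it is $4s$-active for $L$ and lies in $Z$.

*Case (R2).* By (1), $u$ is $8s$-common for $L$, and every $u'<u$ within $L$-distance $8s$ is considered in (R2). Fewer than $2s$ of the considered strings have $f(u'v)=L(x)$, so fewer than $3s$ agree with $u$. This is (C2). At least $4s$ strings $u'<u$ lie within $L$-distance $8s$, so one of them opposes $u$. Hence the pair is critical.

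*Case (R3).* Since (R2) did not apply, at least $2s$ strings within $f$-distance $10s$ have $f(u'v)\ne L(x)$. So there are $s$ strings within $L$-distance $12s$ that oppose $u$, and the pair is critical. Opposition and $L$-distance depend only on classes. Replace the chosen strings in each class by the same number of first members of that class. This gives $s$ such strings in $U\subseteq Z$. ■

The algorithm in Figure 1 computes an automaton for the completion of $S$ under $g$. A DFA over $\Gamma\subseteq\Sigma$ is *extended* to $\Sigma$ by reading each letter as the largest letter of $\Gamma$ not above it. The polynomial time budget is fixed in the proof of Theorem 4.4.

```
Algorithm: TOLERANT
Input:  a sample S and the integer t
Output: an interval automaton consistent with S

Γ ← {least letter of Σ};  start B on Γ
Repeat
    M ← the next DFA proposed by B, extended to Σ
    For each x in S ∪ Y(M):
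        b(x) ← S(x) if x ∈ S, and g(M, x) otherwise
    If b(x) = M(x) for all these x:
        Return the canonical automaton of the language of M
    x ← the least of these strings with b(x) ≠ M(x)
    If x ∈ Γ*:  give x to B as the counterexample
    Else:       add the letters of x to Γ and restart B

If the time budget runs out, return the prefix tree
that accepts exactly the positive examples of S.
```

**Figure 1.** The algorithm *TOLERANT*. Here `B` is the algorithm $\mathcal B$ of Theorem 2.1.

#### 4.2.2 Time analysis of the *TOLERANT* algorithm

Call $c$ a *cut letter* of a language $H$ if $c^-$ exists and $H(ycw)\ne H(yc^-w)$ for some strings $y,w$.

**Lemma 4.2** *Let $H$ be the completion of $S$. Any automaton returned from inside the loop recognizes $H$. If $H$ has at most $h$ classes and at most $h$ cut letters, then the loop, run without a budget, returns in time polynomial in $h$, $\|S\|$ and $t$.*

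**Proof:** If $M$ and $H$ coincide below a listed string $x$, then $b(x)=H(x)$. So if $M=H$, the loop returns.

Suppose that $M\ne H$, and let $x$ be their least difference. If $x\notin S$, then $g(M,x)=H(x)\ne M(x)$. Lemma 4.1(b), applied with $f=L=M$, gives $x\in Y(M)$. So $x$ is listed and fails the test, while all smaller listed strings pass. Thus each iteration finds the least difference between $M$ and $H$, if there is one.

Each iteration takes time polynomial in $\|S\|$, $t$ and the size of $M$. Indeed, Proposition 3.4 lets us list $Y(M)$. Commonness and the counts in (R2) are computed class by class. Smoothness involves only $4s$ strings. The voters of (R3) lie in the kernel of $M$ by Lemma 4.1(a), and their weights have polynomially many bits.

Suppose that the least difference $x$ contains a letter $c\notin\Gamma$. Replacing one occurrence of $c$ by $c^-$ gives a string $x'<x$ with

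$$H(x')=M(x')=M(x)\ne H(x).$$

So $c$ is a cut letter of $H$. Consequently $|\Gamma|\le h+1$, and there are at most $h$ restarts. Between restarts, $\mathcal B$ receives least counterexamples for $H\cap\Gamma^*$, which has at most $h$ classes over $\Gamma$. Theorem 2.1 bounds its running time, and hence also the number and the sizes of its proposals. ■

#### 4.2.3 Characteristic sets of the *TOLERANT* algorithm

By Lemmas 2.1 and 4.1, the set $Y(L)$ already protects the completion against $t$ faults. Its size can be quadratic in $n$. We now show that the vote (R3) makes a much smaller subset sufficient. Put

$$J=\big\lceil\sqrt{\log N}\,\big\rceil+1,\qquad \gamma=(J+4)\,2^{6J+3}.$$

Then $J\ge2$ and $N2^{-J^2}\le1$. The learner does not use these numbers.

For a fixed $v$ and for $u\in Z$, define two counts.

- $o_i(u)$ is the number of $z\in Z$ with $d_L^v(u,z)\le r_i$ that oppose $u$ at $v$.
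- $a_i(u)$ is the number of $z<u$ with $d_L^v(u,z)\le r_i$ that agree with $u$ at $v$ and are $4s$-active at $v$ for $L$.

Our third condition on $(u,v)$ is the following.

- **(C3)** $u$ is $4s$-active at $v$ for $L$, and some $i\in\{1,\dots,J\}$ satisfies $o_i(u)\ge1$ and $a_{i+1}(u)\le\gamma\,o_i(u)$.

We define

$$CS(L)=Z\ \cup\ \{uv:\ (u,v)\text{ is critical and satisfies (C1), (C2) or (C3)}\}.$$

By Proposition 3.4 and Lemma 4.1(a), this set can be computed in time polynomial in $t$ and the size of an automaton for $L$.

**Lemma 4.3** *If $f$ is a perturbation of $L$ and $g(f,x)\ne L(x)$, then $x\in CS(L)$.*

**Proof:** By Lemma 4.1(b), it remains to derive (C3) when $x\notin Z$ and the rule errs in case (R3). That lemma shows that $u$ is $4s$-active for $L$. It also gives $o_2(u)\ge s$, because $r_2=16s$.

Let $W_+$ and $W_-$ be the total weights of the voters that agree with $u$ and that oppose $u$. At most $t$ votes are altered by $f$, and each has weight at most 1. Since the outcome is wrong,

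$$W_+\le W_-+2t .$$

Put $\mu_i=2^{-(i-1)^2}o_i(u)$, and choose $i\in\{1,\dots,J\}$ maximizing $\mu_i$. Then $\mu_i\ge\mu_2\ge s/2$. In particular $o_i(u)\ge1$.

All voters lie in $Z$. Those of weight at most $2^{-J^2}$ therefore contribute at most 1 in total. A voter of weight $2^{-j^2}$ with $j<J$ has $L$-distance at most $r_j+2s\le r_{j+1}$ from $u$. Hence $W_-\le1+\mu_1+\dots+\mu_J$. Since $1+2t\le2s\le4\mu_i$, we obtain

$$W_+\le(J+4)\,\mu_i .$$

By Lemma 4.1(a), every string counted by $a_{i+1}(u)$ is a voter. Its $f$-distance from $u$ is at most $r_{i+1}+2s\le r_{i+2}$. Thus $W_+\ge2^{-(i+2)^2}a_{i+1}(u)$. Since $(i+2)^2-(i-1)^2=6i+3$, the two bounds give $a_{i+1}(u)\le\gamma\,o_i(u)$. ■

**Lemma 4.4** *For each $u$, each of (C1) and (C2) holds for at most $32s+1$ strings $v$.*

**Proof:** Suppose that the condition holds for $v_1<\dots<v_h$. For (C1), let $P$ consist of the $4s$ immediate predecessors of $u$. For (C2), let $P$ consist of any $4s$ strings $u'<u$ with $d_L^{v_h}(u,u')\le8s$. By monotonicity, these are within distance $8s$ at every $v_j$.

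In both cases, at least $s$ members of $P$ oppose $u$ at each $v_j$. Therefore

$$s(h-1)\le\sum_{u'\in P}d_L^{v_h}(u,u')\le4s\cdot8s .\qquad ■$$

**Lemma 4.5** *At most $sN\,2^{O(\sqrt{\log N})}$ pairs $(u,v)$ satisfy (C3).*

**Proof:** Put $R=r_J$. For $z\in Z$, define

$$A^v(z)=\sum_{z'\in Z}2^{-d_L^v(z,z')/R}.$$

Write $A^v(z)=A_0^v(z)+A_1^v(z)$, where $A_b^v(z)$ collects the terms with $L(z'v)=b$. Call $z$ *exposed at $v$* if the strings opposing it at $v$ contribute at least a third of $A^v(z)$. Let $F_v$ be the set of strings exposed at $v$.

*Step 1: each string is rarely exposed.* The quantity $A^v(z)$ starts at $N$, is nonincreasing in $v$, and is always at least 1. If $z\in F_v$, then passing to the successor of $v$ multiplies it by at most

$$1-(1-2^{-1/R})/3\le1-1/(6R).$$

So each $z$ is exposed at most $6R\ln N$ times, and

$$\sum_v|F_v|\le6RN\ln N. \tag{2}$$

*Step 2: if $z,z'\in Z$ oppose each other at $v$ and $d_L^v(z,z')\le R$, then one of them is exposed at $v$.* Say $L(zv)=0$ and $L(z'v)=1$. By the triangle inequality, $A_b^v(z)$ and $A_b^v(z')$ are within a factor 2 of each other for both values of $b$. If neither string were exposed, we would have the contradiction

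$$A_0^v(z)\le2A_0^v(z')<A_1^v(z')\le2A_1^v(z)<A_0^v(z).$$

*Step 3: charging to exposed strings.* Fix $v$ and $i\in\{1,\dots,J\}$. Let $B$ be the set of $u\in Z\setminus F_v$ for which $(u,v)$ satisfies (C3) with index $i$. Each $u\in B$ divides one unit of charge equally among the $o_i(u)$ strings of $Z$ that oppose it within distance $r_i$. By Step 2, all these strings belong to $F_v$.

Let $u_1<u_2<\cdots$ be the strings that charge a given $z$. They all oppose $z$, so they agree with one another. They are $4s$-active for $L$, and their pairwise distances are at most $2r_i\le r_{i+1}$. Hence, for every $h$,

$$h-1\le a_{i+1}(u_h)\le\gamma\,o_i(u_h).$$

Since $o_i(u_h)\ge1$, this gives $h\le2\gamma\,o_i(u_h)$. The charge from $u_h$ to $z$ is therefore at most $2\gamma/h$. So $z$ receives at most $2\gamma(1+\ln N)$ in total, and $|B|\le2\gamma(1+\ln N)|F_v|$.

Now sum over $i$, add the pairs with $u\in F_v$, and sum over $v$ using (2). The number of pairs satisfying (C3) is at most

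$$\big(1+2J\gamma(1+\ln N)\big)\cdot6RN\ln N .$$

Since $R=4^Js$ and $\gamma=2^{O(J)}$, this is $sN\,2^{O(\sqrt{\log N})}$. ■

**Theorem 4.3** *There is an absolute constant $c_0$ such that the following holds. If $L$ has a $k$-DFA with $n$ states, and*

$$\rho=\min\Big\{n,\ 2^{c_0\sqrt{\log(skn)}}\Big\},$$

*then $CS(L)$ consists of $O(s^3kn\rho)$ strings, each of length $O(sn)$.*

**Proof:** Propositions 3.1 and 3.3 give $\nu\le n+1$, $N=O(s^2kn)$ and the bound on lengths. Counting all critical pairs gives $|CS(L)|=O(sNn)$. Lemmas 4.4 and 4.5 give $|CS(L)|\le sN\,2^{O(\sqrt{\log N})}$. We take the smaller bound. ■

**Theorem 4.4** *The algorithm TOLERANT, which is given $t$ but neither $k$ nor $n$, has the following properties.*

1. *On every sample $S$, it returns an interval automaton consistent with $S$ in time polynomial in $\|S\|$ and $t$.*
2. *For every language $L$ with an $n$-state $k$-DFA, the polynomial-time computable set $CS(L)$ is a $t$-tolerant characteristic set. With $\rho$ as in Theorem 4.3,*
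$$|CS(L)|=O\big((t+1)^3kn\rho\big),\qquad \|CS(L)\|=O\big((t+1)^4kn^2\rho\big).$$
*The implied constants do not depend on $\Sigma$.*
3. *If the sample has no faults, the output is a $k$-DFA for $L$ with the least possible number of states.*

**Proof:** Let $S$ have fault set $E$ relative to $L$ and $CS(L)$, with $|E|\le t$. By Lemmas 2.1 and 4.3, the completion $H$ differs from $L$ only on $E$.

We bound the complexity of $H$ in terms of the input. Since $Z\subseteq CS(L)$, Proposition 3.3 gives $\nu,m\le N\le|S|+t$. Each fault lies in $S$ or in $CS(L)$. Hence

$$\|E\|\le\|S\|+t\big(17s(|S|+t)+1\big).$$

If $u$ is not a prefix of a fault, then $H$ and $L$ have the same residual at $u$. So $H$ has at most $\nu+\|E\|$ classes. If $c$ is a cut letter of $H$, then either $c$ is a cut letter of $L$, or one of $c,c^-$ occurs in a fault. So $H$ has at most $m+2\|E\|$ cut letters.

By Lemma 4.2, the loop returns the canonical automaton of $H$ within a time bound that is polynomial in $\|S\|$ and $t$ and does not depend on $L$. We take this bound as the budget. Together with Theorem 4.3, this proves item 2.

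On an arbitrary sample, the output recognizes either the completion or the set of positive examples. Both are consistent with $S$, which proves item 1. Finally, if $E=\varnothing$ then $H=L$, and Proposition 3.1 gives item 3. ■

For some targets the faults themselves can then be repaired.

**Corollary 4.1** *Suppose that every class of $L$ is infinite, and that distinct residuals of $L$ differ on more than $2t$ strings. Under this promise, $L$ can be recovered exactly in polynomial time from any sample with at most $t$ faults relative to $CS(L)$.*

**Proof:** The output $H$ has the same residual as $L$ at all but finitely many strings. So the residuals of $H$ with infinite classes are exactly the residuals of $L$. Among them, only $L$ differs from $H$ on at most $t$ strings. Both properties can be tested in polynomial time on the automaton for $H$. ■

**Example 4.1** The language of Example 3.1 has two infinite classes, and its two residuals differ on all of $1^*$. It can therefore be recovered exactly for every $t$.

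## 5. CONCLUSION

We have shown that the $k$-acceptable languages remain learnable from polynomial time and data when an adversary mislabels or removes $t$ examples. No fault spreads beyond its own string. For fixed $k\ge2$ and $t=n^{o(1)}$, the characteristic sets have $n^{1+o(1)}$ strings and total size $n^{2+o(1)}$. Theorem 4.1 shows that neither exponent can be lowered.

Some gaps remain. Without a time bound, the optimal number of examples is $\Theta((t+1)kn\log n)$ for $2\le k\le|\Sigma|\le n^{O(1)}$. The bound for our efficient learner is cubic in $t+1$ and has the factor $\rho$ in place of $\log n$. We do not know whether a polynomial-time learner can attain the optimum for all $t$. We have also not optimized the degree of the running time, and we claim no improvement on the $O(\|S\|^4)$ time bound of [6].
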